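# A Short Proof That Multicast Transmit Beamforming Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of finding a complex transmit beamformer of least power that delivers a prescribed Signal-to-Noise Ratio (SNR) to each member of a multicast group. Sidiropoulos, Davidson, and Luo proved this problem NP-hard by a reduction from the partition problem. We give a proof of a few lines, from graph 3-coloring, with one antenna per vertex and one receiver per vertex and per edge. It uses no auxiliary variables, no change of variables, and no matrix factorization. All channel entries are $0$ or $\pm1$ and all targets are $1$ or $3$, so the problem is NP-hard in the strong sense. The argument also covers max-min fair beamforming and, with small changes, the real-valued problem. Separately, we combine the same instances with Zuckerman's theorem on the chromatic number. This shows that, unless P = NP, for no fixed $\epsilon\in(0,1)$ can a polynomial-time algorithm always return a feasible beamformer whose power is within a factor $N^{1-\epsilon}$ of the minimum, where $N$ is the number of antennas.

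**Keywords:** Multicasting, downlink beamforming, NP-hardness, graph coloring, hardness of approximation

## I. Introduction

Consider an antenna array that must send one message to several receivers whose channels it knows. Each receiver demands a certain SNR, and the array should meet all the demands with as little power as possible. This Quality of Service (QoS) problem was shown to be NP-hard by Sidiropoulos, Davidson, and Luo [10, Claim 1], and their theorem is the usual justification for treating it by relaxation. The purpose of this paper is to give a simpler proof of that theorem.

Our approach uses two kinds of receiver. A receiver of the first kind hears a single antenna, and keeps the weight of that antenna away from zero. A receiver of the second kind hears two antennas in antiphase, and keeps their weights away from each other. Under a tight power budget, the first kind places every weight on the unit circle, and the second kind can then require chosen pairs of weights to be at least $120^\circ$ apart. Meeting such requirements is the same as coloring a graph with three colors.

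*Organization:* Section II states the problem and the main claim, and discusses earlier work. Section III treats restricted channel models, Section IV max-min fairness, and Section V approximation. Section VI concludes. The proofs of the claims are in the Appendices. Appendix I is the whole proof of the main claim, and uses nothing from Sections III–V.

*Notation:* Vectors and matrices are set in boldface, $(\cdot)^H$ is the conjugate transpose, and $j=\sqrt{-1}$. The $v$-th entry of $\mathbf w$ is $w_v$, and $\mathbf e_v$ is the $v$-th standard basis vector. Graphs are finite and simple. A coloring must give different colors to adjacent vertices, and $\chi(G)$ is the least number of colors in a coloring of $G$.

## II. Data Model and Problem Statement

There are $N$ transmit antennas and $M$ single-antenna receivers. Receiver $i$ has a nonzero channel vector $\mathbf h_i\in\mathbb C^N$ and noise variance $\sigma_i^2>0$, so a beamformer $\mathbf w$ gives it the SNR $|\mathbf w^H\mathbf h_i|^2/\sigma_i^2$. Writing $c_i>0$ for the product of its SNR target and its noise variance, the QoS problem is

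$$
\mathcal Q:\qquad \min_{\mathbf w\in\mathbb C^N}\ \|\mathbf w\|_2^2\qquad \textit{subject to: }\ |\mathbf w^H\mathbf h_i|^2\ge c_i,\quad i\in\{1,\dots,M\}.
$$

The feasible set is closed and nonempty, so the minimum is attained. We denote it by $\beta(\mathcal Q)$. Inputs have rational real and imaginary parts, and NP-hardness refers to deciding whether $\beta(\mathcal Q)\le P$ for a given budget $P$. The main result, proved in Appendix I, is the following.

***Claim 1:*** The QoS problem $\mathcal Q$ is NP-hard. This remains true when every $\mathbf h_i$ has entries in $\{0,\pm1\}$, at most two of them nonzero, every $c_i$ is $1$ or $3$, and $P=N$.

The first sentence is the theorem of [10]. The second shows that the hardness is strong, i.e., it does not depend on large numbers in the input. The only outside fact used in the proof is that graph 3-colorability is NP-complete [3, problem GT4].

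### A. Review of Prior Art

The proof in [10, Appendix I] has three stages. First, it passes to the received signals $\mathbf z$, and studies $\min\mathbf z^H\mathbf Q\mathbf z$ subject to $|z_k|\ge1$. Second, it encodes a partition instance by linear equations $\mathbf A\mathbf z=\mathbf 0$, enforced through $\mathbf Q=\mathbf A^T\mathbf A+\mathbf I$. This takes a reference variable and two variables per integer, and the channels must be recovered by factoring and inverting $\mathbf Q$. Third, it solves trigonometric equations to confine the relative phases to $\pm\pi/3$, and separates the real and imaginary parts of the partition equation.

Luo, Sidiropoulos, Tseng, and Zhang [8] also reduce from partition. So does Shrestha [9], who treats the real-valued problem and likewise factors and inverts a matrix. Since partition is only weakly NP-complete, these reductions do not give strong NP-hardness.

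We keep one idea from [10]: lower bounds on the moduli, together with a tight budget, force every modulus to equal one. The three stages are not needed, because an edge of a graph can be expressed directly as an SNR constraint, and the phases never have to be confined to a finite set.

The geometry behind this is classical. Coloring by arcs of a circle underlies Vince's circular chromatic number [11], and $120^\circ$ separation is the vector 3-coloring condition of Karger, Motwani, and Sudan [6]. Closest to our instances is the plane-width of Kamiński, Medvedev, and Milanič [5]. They keep adjacent vertices apart in the plane, minimize the diameter of the placement, and obtain colorings by cutting the plane into small cells. Cube roots of unity encode 3-colorings in the hardness proofs of Hillar and Lim [4] for tensor problems, and of Lee and Watrous [7] for quadratic minimization over unitary matrices. Chawin and Haviv [2] use the circular chromatic number in work on matrix completion. Our contribution is the observation that $\mathcal Q$ contains this geometry as it stands. We have not found this reduction in the literature.

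## III. Restricted Channel Models

The instances built in [10] have equal targets and a square, invertible channel matrix $\mathbf H=[\mathbf h_1,\dots,\mathbf h_M]$, although these features are not part of the theorem stated there. That paper also treats real beamformers. None of this is lost with the present approach, as we show in Appendix II.

***Claim 2:*** Problem $\mathcal Q$ remains NP-hard when all $c_i=1$, $M=N$, and $\mathbf H$ is invertible with entries in $\{0,1,\pm(1+j)/2\}$. The same holds for the version with $\mathbf w\in\mathbb R^N$, with the entries of $\mathbf H$ in $\{0,\pm1,1/2\}$.

## IV. Max-Min Fair Beamforming

The companion problem in [10] fixes the power and maximizes the worst SNR:

$$
\mathcal F:\qquad \max_{\mathbf w\in\mathbb C^N}\ \min_i\ |\mathbf w^H\mathbf h_i|^2/\sigma_i^2\qquad\textit{subject to: }\ \|\mathbf w\|_2^2\le P .
$$

With $\sigma_i^2=c_i$, the optimum of $\mathcal F$ is at least $1$ if and only if $\beta(\mathcal Q)\le P$. Claim 1 therefore yields the following, which recovers [10, Claim 4].

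***Corollary 1:*** Problem $\mathcal F$ is NP-hard, even with channel entries in $\{0,\pm1\}$, noise variances in $\{1,3\}$, and $P=N$.

## V. Insights Afforded via Coloring

The instances of Claim 1 also carry information when the budget is not tight. A beamformer of low power has many of its weights in a small disc, and a small disc can be cut into few color classes. Appendix III combines this observation with a theorem of Zuckerman [12] to prove the following.

***Claim 3:*** Fix $\epsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm returns, for every instance of $\mathcal Q$, a feasible $\mathbf w$ (with rational real and imaginary parts) such that $\|\mathbf w\|_2^2\le N^{1-\epsilon}\beta(\mathcal Q)$. This holds even for the channels and targets of Claim 1.

*Remark 1:* Claim 3 relies on a deep external theorem, whereas Claims 1 and 2 use only textbook NP-complete problems. Like them, it is a worst-case statement, and says nothing about randomly fading channels.

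## VI. Conclusions

Multicast beamforming contains graph 3-coloring directly, with antennas as vertices and phases as colors. This gives a short proof that the QoS and max-min fair problems are NP-hard, and indeed strongly so.

One quantitative question is left open here. The instances used for Claim 3 have $M\le N^2$, so a guarantee of $M^{1/2-\epsilon}$ for fixed $\epsilon\in(0,1/2)$ is also excluded unless P = NP. Semidefinite relaxation with randomization achieves $O(M)$ [8]. It would be interesting to determine the correct exponent of $M$.

## Appendix I: Proof of Claim 1

Given a graph $G$ on the vertices $1,\dots,N$, use the channel $\mathbf e_v$ with target $1$ for each vertex $v$, and the channel $\mathbf e_u-\mathbf e_v$ with target $3$ for each edge $\{u,v\}$. This takes polynomial time, and gives the instance

$$
\mathcal Q_G:\qquad \min_{\mathbf w\in\mathbb C^N}\ \sum_{v=1}^N|w_v|^2\qquad\textit{subject to: }\ 
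\begin{cases}|w_v|^2\ge1 & \text{for every vertex } v,\\ |w_u-w_v|^2\ge3 & \text{for every edge } \{u,v\}.\end{cases}
$$

We show that $\beta(\mathcal Q_G)\le N$ if and only if $G$ is 3-colorable.

Suppose that $G$ is 3-colorable. Take the three cube roots of unity as the colors, and let $w_v$ be the color of $v$. Distinct cube roots of unity are at distance $\sqrt3$, so $\mathbf w$ is feasible, and its power is $N$.

Conversely, suppose that $\mathbf w$ is feasible with power at most $N$. Each of the $N$ terms $|w_v|^2$ is at least $1$, so each equals $1$. Cut the unit circle into three half-open arcs of $120^\circ$, and color $v$ by the arc that contains $w_v$. Two points in the same arc are less than $120^\circ$ apart, hence at distance less than $\sqrt3$. Adjacent vertices therefore receive different colors. □

## Appendix II: Proof of Claim 2

*Complex case.* Deciding 4-colorability is NP-complete, since a graph is 3-colorable exactly when adding a vertex adjacent to all others makes it 4-colorable. Given a graph with $n$ vertices, take one antenna and one receiver for each vertex $v$ and for each edge $f=\{u,v\}$, $u<v$. Set all targets to $1$, set $P=n$, and let

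$$
\mathbf h_v=\mathbf e_v,\qquad \mathbf h_f=\mathbf e_f+\tfrac{1+j}{2}(\mathbf e_u-\mathbf e_v).
$$

With the vertices listed first, $\mathbf H$ is triangular with unit diagonal, and so is invertible.

The vertex constraints use up the entire budget. They force $|w_v|=1$ for every vertex and $w_f=0$ for every edge. The edge constraints then read $|w_u-w_v|^2\ge2$. A 4-coloring by $1,j,-1,-j$ satisfies them. Conversely, two points in the same half-open $90^\circ$ arc of the unit circle are at distance less than $\sqrt2$, so four such arcs turn any solution into a 4-coloring.

*Real case.* We use set splitting [3, problem SP4]. Given a family of subsets of $\{1,\dots,n\}$, each of size two or three, it is NP-complete to decide whether the elements can be given signs so that every subset contains both signs. Write each subset as $f=\{a,b,c\}$ with $c\notin\{a,b\}$, allowing $a=b$. Take one antenna and one receiver for each element $v$ and each subset $f$. Set all targets to $1$, set $P=n$, and let

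$$
\mathbf h_v=\mathbf e_v,\qquad \mathbf h_f=\mathbf e_f+\tfrac12(\mathbf e_a+\mathbf e_b)-\mathbf e_c .
$$

Again $\mathbf H$ is triangular with unit diagonal, and the budget forces $w_v=\pm1$ and $w_f=0$. The quantity $|\tfrac12(w_a+w_b)-w_c|$ is $0$ if the three signs agree, and is $1$ or $2$ otherwise. Hence the budget can be met exactly when the family can be split. □

## Appendix III: Proof of Claim 3

We use the following theorem of Zuckerman [12]: for every $\delta>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within a factor $n^{1-\delta}$. The cell coloring below is in the spirit of [5], and the repeated halving is a standard device, used for chromatic sums in [1].

Suppose that an algorithm as in Claim 3 exists for the instances $\mathcal Q_G$ of Appendix I. Let $G$ have $n$ vertices, and put $k=\chi(G)$ and $\rho=n^{1-\epsilon}$. We show how to color at least half the vertices of any nonempty induced subgraph $G'$, using at most $324\rho k$ colors. Let $m$ be the number of vertices of $G'$.

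Put $s=\lceil\sqrt k\rceil\le2\sqrt k$, and consider the $s^2\ge k$ points $2(a+jb)$ with $a,b\in\{1,\dots,s\}$. Their mutual distances are at least $2$, and their squared moduli lie between $8$ and $32k$. Using them as the colors of a $k$-coloring of $G'$ gives $\beta(\mathcal Q_{G'})\le32km$. On input $\mathcal Q_{G'}$, the algorithm therefore returns a feasible $\mathbf w$ with

$$
\|\mathbf w\|_2^2\le32\rho km .
$$

Let $U$ consist of the $\lceil m/2\rceil$ vertices with the smallest $|w_v|$, breaking ties arbitrarily. For each $v\in U$, at least $m/2$ entries of $\mathbf w$ have modulus at least $|w_v|$. Hence $|w_v|\le R:=8\sqrt{\rho k}$. Give each $v\in U$ the color

$$
\big(\lfloor\mathrm{Re}\{w_v\}\rfloor,\ \lfloor\mathrm{Im}\{w_v\}\rfloor\big).
$$

Vertices of the same color satisfy $|w_u-w_v|^2<2$, so they are not adjacent. The number of colors used is at most $(2R+2)^2\le324\rho k$. This step takes polynomial time, and does not require knowing $k$.

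Start with $G'=G$, delete $U$, and repeat with fresh colors. After at most $1+\log_2n$ rounds, $G$ has been colored with at most

$$
324\,(1+\log_2n)\,n^{1-\epsilon}\,\chi(G)
$$

colors. This is at most $n^{1-\epsilon/2}\chi(G)$ once $n$ exceeds a constant depending only on $\epsilon$. Smaller graphs can be colored optimally by enumeration. Zuckerman's theorem with $\delta=\epsilon/2$ now gives P = NP. □

## References

[1] A. Bar-Noy, M. Bellare, M. M. Halldórsson, H. Shachnai, and T. Tamir, "On chromatic sums and distributed resource allocation," *Information and Computation*, vol. 140, no. 2, pp. 183–202, 1998.

[2] D. Chawin and I. Haviv, "New hardness results for low-rank matrix completion," arXiv:2506.18440, 2025.

[3] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[4] C. J. Hillar and L.-H. Lim, "Most tensor problems are NP-hard," *J. ACM*, vol. 60, no. 6, 2013.

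[5] M. Kamiński, P. Medvedev, and M. Milanič, "The plane-width of graphs," arXiv:0812.4346, 2008.

[6] D. Karger, R. Motwani, and M. Sudan, "Approximate graph coloring by semidefinite programming," *J. ACM*, vol. 45, no. 2, pp. 246–265, 1998.

[7] C. D.-Y. Lee and J. Watrous, "Detecting mixed-unitary quantum channels is NP-hard," arXiv:1902.03164, 2019.

[8] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM J. Optimization*, vol. 18, no. 1, pp. 1–28, 2007.

[9] S. Shrestha, "NP-completeness of multicast beamforming in wireless communication," arXiv:2508.12241, 2025.

[10] N. D. Sidiropoulos, T. N. Davidson, and Z.-Q. Luo, "Transmit beamforming for physical-layer multicasting," *IEEE Trans. Signal Processing*, vol. 54, no. 6, pp. 2239–2251, 2006. Claim numbers follow the manuscript version.

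[11] A. Vince, "Star chromatic number," *J. Graph Theory*, vol. 12, no. 4, pp. 551–559, 1988.

[12] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, vol. 3, pp. 103–128, 2007.
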